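# Redundancy and Stability in Cooperative Connectivity Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider vertex Connectivity Games (CGs), in which selfish agents own servers and share a reward for connecting $k$ primary servers. Bachrach, Porat and Rosenschein observed that a stable division exists exactly when some agent is indispensable. They showed that testing for $\epsilon$-core imputations is coNP-complete, and asked whether the maximal excess of a coalition can be approximated.

We determine how far these results extend. Suppose that disconnecting the primary servers takes at least $\kappa\ge3$ agents. We show that under every non-negative division some coalition has excess at least $(1-2/\kappa)k^{-1/\kappa}$, and we construct networks that match this bound up to an absolute constant. For $\kappa=2$ the sharp bound is $1/k$.

We also give a deterministic polynomial algorithm that approximates the maximal excess and the least core value of any CG within a factor of $O(\sqrt k)$. A factor of $k^{1/2-\delta}$ is NP-hard for every $\delta>0$. For each fixed $\kappa\ge3$, the optimal exponent drops from $1/2$ to $1/\kappa$.

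## 1. Introduction

Communication networks are often run by many self-interested parties, who must agree on how to divide what the network earns. Cooperative game theory predicts that such an agreement lasts only if no group of agents gains much by leaving it.

Consider a principal who pays one unit for keeping $k$ primary servers connected. Bachrach, Porat and Rosenschein (2013), henceforth BPR, model this as a *Connectivity Game*. In a tree the reward can be divided so that no coalition gains by leaving. A network built to survive the failure of any single agent has no such division. In that case one looks for a division that makes the largest gain from leaving, the *maximal excess*, as small as possible. This minimum is the *least core value*.

### 1.1 Key Questions and Results

Two questions follow. First, how close can a fault-tolerant network come to the stability of a tree? Second, BPR prove that the maximal excess is hard to compute exactly, and leave its approximation open. How well can it be approximated?

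We answer both in terms of $k$ and the *redundancy* of the network, which is the least number of agents whose failure disconnects the primary servers. Payoffs are non-negative, and $\delta>0$ is any constant.

| Redundancy | Smallest possible least core value | Ratio achievable in polynomial time | NP-hard ratio |
|---|---|---|---|
| arbitrary | $0$ (BPR) | $O(\sqrt k)$ | $k^{1/2-\delta}$ |
| at least $2$ | $1/k$ | $O(\sqrt k)$ | $k^{1/2-\delta}$ |
| at least $\kappa\ge3$ | $\Theta(k^{-1/\kappa})$ | $3k^{1/\kappa}$ | $k^{1/\kappa-\delta}$, for fixed $\kappa$ |

The ratios apply both to the maximal excess and to the least core value. The constants in $\Theta(\cdot)$ do not depend on $\kappa$.

The examples and reductions are short, and use networks in which each primary server only needs one working neighbor. Our main work is to prove that they cannot be improved, although a general network may have exponentially many cuts. For $\kappa\ge3$, no topology is more stable than these simple networks by more than a constant factor. For $\kappa=2$ rings are far more stable, but they do not raise the exponent of approximation.

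The paper proceeds as follows. Section 2 defines the game and groups its agents into blocks. Section 3.1 gives the examples and the hardness result, Section 3.2 proves the lower bound on the least core value, and Section 3.3 presents the algorithm. Section 3.4 shows that the last two results fail if primary servers cannot relay messages. Section 4 discusses related work, and Section 5 concludes.

## 2. Preliminaries

A simple game has a set $I$ of $n$ agents and a monotone function $v:2^I\to\{0,1\}$. A coalition $C$ *wins* if $v(C)=1$. An *imputation* is a vector $p\ge0$ with $p(I)=1$, where $p(C)=\sum_{i\in C}p_i$. The *excess* of $C$ is $v(C)-p(C)$.

**Definition 1.** *The maximal excess of $p$ is $e_{\max}(p)=\max_{C\subseteq I}\,(v(C)-p(C))$. The $\epsilon$-core consists of the imputations with $e_{\max}(p)\le\epsilon$. The least core value is $\epsilon_{\min}=\min_p e_{\max}(p)$.*

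### 2.1 Connectivity Games

**Definition 2** (BPR). *A CG is an undirected graph $G$ whose vertices are partitioned into $k$ primary vertices $V_p$, backbone vertices $V_b$, and agents $I$. A coalition $C$ wins if $V_p$ lies in one component of $G[C\cup V_p\cup V_b]$.*

We assume that the game is non-degenerate: $I$ wins and $\emptyset$ loses.

**Definition 3.** *A set $R\subseteq I$ is removable if $I\setminus R$ wins. The redundancy of a CG is the smallest size of a set that is not removable.*

Subsets of removable sets are removable. Redundancy 1 means that there is a veto agent. Losing coalitions never have positive excess, so

$$e_{\max}(p)=\max\{p(R): R\text{ is removable}\}.$$

### 2.2 Blocks

Three operations leave the game unchanged and do not increase the number of primary vertices.

1. Contract all edges inside $V_p\cup V_b$. A merged vertex is primary if it contains a primary vertex.
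2. Replace each remaining backbone vertex by a clique on its neighbors.
3. Attach each component that has no primary vertex to a primary vertex by a single edge.

The result is in *normal form*: it is connected, has no backbone vertices, and has no edge inside $V_p$. Our arguments only use $|V_p|\le k$.

In normal form, Menger's theorem identifies the redundancy with the *element connectivity* of $V_p$. We use the following theorem of Hind and Oellermann (1996); see also Chekuri and Korula (2009, Theorem 1.3).

> If a set of terminals has element connectivity at least $\kappa$, and an edge joins two non-terminals, then either deleting or contracting that edge keeps the element connectivity at least $\kappa$.

**Lemma 1.** *In a normal-form CG of redundancy at least $\kappa$, the agents can be partitioned in polynomial time into blocks such that:*

*(a) each block is connected in $G$ and has a primary neighbor;*

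*(b) for every partition of $V_p$ into two non-empty sides, at least $\kappa$ blocks have neighbors on both sides.*

*Proof.* Apply the quoted theorem until no two agents are adjacent, using maximum flow computations to choose between deletion and contraction. Each remaining non-terminal stands for a connected set of original agents, which we take as a block. The blocks with neighbors on both sides of a partition separate the two sides in the reduced graph, which gives (b).

While some block has no primary neighbor, merge it with a block adjacent to it in $G$. One exists because $G$ is connected. This preserves (b) and yields (a). □

Let $H$ be the hypergraph on $V_p$ with one hyperedge for each block, consisting of the block's primary neighbors. For a set $A$ of blocks, let $c(A)$ be the number of components of $H-A$, minus one. We identify $A$ with its union when we speak of payoffs or removability, and we write $A-B$ for $A\setminus\{B\}$.

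If $c(A)=0$ then $A$ is removable. In particular, any $\kappa-1$ blocks are removable. Adding hyperedges greedily gives at most $k-1$ blocks that connect $H$. We call these a *skeleton*. The blocks outside a skeleton form a removable set.

## 3. Stable Reward Distributions In Redundant Networks

We study the approximability of two problems.

**Definition 4.** *CG-MAX-EXCESS: given a CG and a rational imputation $p$, compute $e_{\max}(p)$. CG-LEAST-CORE: given a CG, compute $\epsilon_{\min}$.*

### 3.1 Nearly Stable Networks And Hardness Of Approximation

Let $\mathcal S$ be a non-empty family of non-empty subsets of $I$. Its *covering game* has one primary vertex adjacent to all agents and, for each $S\in\mathcal S$, a primary vertex adjacent to the members of $S$. A set is removable exactly when it contains no member of $\mathcal S$. This is a variant of BPR's set cover construction.

**Theorem 1.** *Let $k\ge2$. Some CG with $k$ primary vertices has redundancy 2 and $\epsilon_{\min}\le1/k$. For every $\kappa\ge3$, some CG with $k$ primary vertices has redundancy $\kappa$ and $\epsilon_{\min}\le3k^{-1/\kappa}$.*

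*Proof.* For the first claim, take a cycle that alternates between $k$ primary vertices and $k$ agents. The removable sets are those with at most one agent, so the equal imputation has maximal excess $1/k$.

For the second, let $n\ge\kappa$ be the largest integer with $\binom n\kappa\le k-1$. Take the covering game of all $\kappa$-subsets of $n$ agents, and duplicate primary vertices until there are $k$. The equal imputation has maximal excess $(\kappa-1)/n\le\kappa/(n+1)$. The claim follows from $k\le\binom{n+1}{\kappa}\le(3(n+1)/\kappa)^\kappa$. □

Zuckerman (2007) proved that for every $\gamma>0$ it is NP-hard to approximate either the independence number $\alpha$ or the chromatic number $\chi$ of an $n$-vertex graph within $n^{1-\gamma}$. The fractional chromatic number satisfies $\chi_f\le\chi\le(1+\ln n)\chi_f$ (Lovász, 1975).

**Theorem 2.** *Fix $\kappa\ge2$ and $0<\delta<1/\kappa$. It is NP-hard to approximate CG-MAX-EXCESS or CG-LEAST-CORE within $k^{1/\kappa-\delta}$. This holds even with redundancy exactly $\kappa$, no backbone vertices and, for CG-MAX-EXCESS, the equal imputation.*

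*Proof.* Let $\Gamma$ be a graph with $n\ge\kappa$ vertices and at least one edge. Take the covering game of all $\kappa$-sets of vertices that contain an edge. Then $k\le n^\kappa$, and a set is removable exactly when it is independent or has fewer than $\kappa$ elements.

Let $\alpha(p)$ be the largest payoff of an independent set. Then $\alpha(p)\le e_{\max}(p)\le\kappa\,\alpha(p)$. For the equal imputation $\alpha(p)=\alpha(\Gamma)/n$, and by linear programming duality $\min_p\alpha(p)=1/\chi_f(\Gamma)$. The stated ratio would therefore approximate $\alpha(\Gamma)$ or $\chi(\Gamma)$ within $\kappa(1+\ln n)n^{1-\kappa\delta}$. □

### 3.2 A Lower Bound On The Least Core Value

We now show that Theorem 1 is optimal. Fix a normal-form CG of redundancy at least $\kappa\ge2$, with blocks as in Lemma 1.

Deleting agents independently at random is not enough. Consider a ring in which consecutive primary vertices share $\kappa/2$ agents. It falls apart once the deletion rate is well above $k^{-2/\kappa}$. We therefore delete at the higher rate $k^{-1/\kappa}$ and then repair the network. The first lemma controls the damage.

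**Lemma 2.** *Every set $A$ of blocks satisfies*
$$\sum_{B\in A}\big(c(A)-c(A-B)\big)\ge\kappa\,c(A)-|A|.$$

*Proof.* This is clear if $c(A)=0$. Otherwise let $r_B\ge1$ be the number of components of $H-A$ that $B$ meets, so that $c(A)-c(A-B)=r_B-1$. By Lemma 1(b), each of the $c(A)+1$ components meets at least $\kappa$ blocks of $A$. Hence $\sum_{B\in A}r_B\ge\kappa\,c(A)$. □

The next lemma is a deterministic substitute for sampling at rate $q$.

**Lemma 3.** *Let $u$ be a positive probability vector on a finite set $E$. Let $M$ be a polynomially computable function on the subsets of $E$, with $M(\emptyset)=0$ and*
$$\sum_{B\in A}\big(M(A)-M(A-B)\big)\ge\kappa\,M(A)\qquad\text{for all }A\subseteq E.\tag{1}$$
*In polynomial time we can find a chain of subsets of $E$ with the following property. For all $M_0\ge\max(M(E),0)$, $\lambda\ge0$ and $0<q\le1$, some member $A$ satisfies*
$$\lambda\,u(A)-M(A)\ge\lambda q-M_0q^\kappa.$$

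*Proof.* Start with $A=E$ and repeatedly delete the element $B$ that maximizes $(M(A)-M(A-B))/u(B)$. By (1), this ratio is at least $\kappa M(A)/u(A)$.

Suppose that $0<M(A)\le M_0u(A)^\kappa$, and put $x=u(B)/u(A)$. For $0\le\theta\le1$, Bernoulli's inequality gives
$$(1-\theta)M(A)+\theta M(A-B)\le M(A)(1-\kappa\theta x)\le M(A)(1-\theta x)^\kappa\le M_0\big(u(A)-\theta u(B)\big)^\kappa.\tag{2}$$
Taking $\theta=1$ and using induction, (2) holds at every step before the first member with $M\le0$.

If that member has $u$-mass at least $q$, it satisfies the claim. Otherwise some earlier step has $u(A)\ge q>u(A-B)$. Choose $\theta$ with $u(A)-\theta u(B)=q$. By (2), the $(1-\theta,\theta)$-average of $\lambda u-M$ over $A$ and $A-B$ is at least $\lambda q-M_0q^\kappa$. So one of the two sets satisfies the claim. □

Fix an imputation $p$. Let $E=\{B_1,\dots,B_m\}$ be the blocks of positive payoff, ordered so that their payoffs are $w_1\ge\dots\ge w_m$. Put $w_{m+1}=0$ and $E_i=\{B_1,\dots,B_i\}$. For $A\subseteq E$ define
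$$L(A)=\sum_{i=1}^m(w_i-w_{i+1})\,c(A\cap E_i).$$
This bounds the cost of repairing the network with Kruskal's rule.

**Lemma 4.** *Given $A\subseteq E$, we can find in polynomial time a removable subset of $A$ with payoff at least $p(A)-L(A)$.*

*Proof.* Delete $A$ from $H$. Scan its blocks by decreasing index, and restore a block whenever this reduces the number of components. Restoring a skipped block would not have changed the components. So once all indices above $i$ have been scanned, the components are those of $H-(A\cap E_i)$.

It follows that the final hypergraph is connected, and that the set $D$ of restored blocks satisfies $|D\cap E_i|\le c(A\cap E_i)$. Hence $p(D)=\sum_i(w_i-w_{i+1})|D\cap E_i|\le L(A)$. □

**Theorem 3.** *Given a CG of redundancy at least $\kappa$ and an imputation, we can find in deterministic polynomial time a coalition whose excess is at least*
$$\frac1k\quad\text{if }\kappa=2,\qquad\qquad\Big(1-\frac2\kappa\Big)k^{-1/\kappa}\quad\text{if }\kappa\ge3.$$
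*In particular, these are lower bounds on $\epsilon_{\min}$.*

*Proof.* For $\kappa=2$, take the individual blocks of a skeleton and the set of all other blocks. These are at most $k$ removable sets that cover $I$, so one of them has payoff at least $1/k$.

Let $\kappa\ge3$. If $m<\kappa$ then $E$ is removable and has payoff 1, so assume $m\ge\kappa$. Apply Lemma 2 to each $A\cap E_i$ and sum with coefficients $w_i-w_{i+1}$. This gives
$$\sum_{B\in A}\big(L(A)-L(A-B)\big)\ge\kappa L(A)-p(A).$$
Therefore $M(A)=L(A)-p(A)/(\kappa-1)$ satisfies (1).

Compute the chain of Lemma 3 with $u=p$, and apply Lemma 4 to each member. Let $a$ be the best payoff among the resulting removable sets and the removable set $E_{\kappa-1}$. Since $c(E_i)=0$ for $i<\kappa$,
$$M(E)\le L(E)\le k\,w_\kappa\le\frac{ka}{\kappa-1}.$$
Take $M_0=ka/(\kappa-1)$, $\lambda=(\kappa-2)/(\kappa-1)$ and $q=k^{-1/\kappa}$. Some member $A$ of the chain then gives
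$$a\ge p(A)-L(A)=\lambda\,p(A)-M(A)\ge\frac{\kappa-2}{\kappa-1}\,k^{-1/\kappa}-\frac a{\kappa-1}.$$
Rearranging yields $a\ge(1-2/\kappa)k^{-1/\kappa}$. □

Theorems 1 and 3 give the second column of the table. Since no excess exceeds 1, Theorem 3 also gives the ratio $3k^{1/\kappa}$ for both problems when $\kappa\ge3$.

### 3.3 Approximating The Maximal Excess In General CGs

For $\kappa=2$, Theorem 3 only gives the ratio $k$, and the ring shows that no universal bound on the excess can do better. We must compare with an optimal removable set. Such a set may take only part of each block, and its complement may use edges that Lemma 1 deleted.

We first show that the optimum can be controlled on any set of blocks that looks nearly like a union of long paths. We then cover the network by such sets.

Fix a normal-form CG of redundancy at least 2, its blocks, and non-negative payoffs $p$ that need not sum to one. From now on let
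$$M(A)=c(A)-|A|.$$
By Lemma 2, this function satisfies (1) with $\kappa=2$.

**Lemma 5.** *Let $A$ be a set of blocks with payoffs in $[\omega,2\omega)$, where $\omega>0$, and let $Z=t\omega$ with $t\ge1$. There is a polynomial algorithm that either finds a removable set of payoff at least $Z$, or establishes that $M(A)>-t$ and that every removable set $R$ satisfies*
$$p\Big(R\cap\bigcup A\Big)\le\omega\,\big(55t+2M(A)\big).$$

*Proof.* We construct several removable sets, and stop if one has payoff at least $Z$. Assume this never happens. In particular, each set of blocks of $A$ that we find to be removable has fewer than $t$ members.

*Step 1: passing to a graph.* Delete $A$ from $H$. While some deleted block meets at least three components, restore it. Each restoration lowers $M$ by at least one. Let $A_1$ be the set of blocks that are still deleted.

Form a multigraph $K$ whose nodes are the components of $H-A_1$. Each block of $A_1$ is an edge between the two components it meets, or a loop if it meets only one. The graph $K$ is connected and has cycle rank $|A_1|-c(A_1)=-M(A_1)$. The blocks outside a spanning tree of $K$ form a removable set, so this rank is less than $t$. Hence $M(A)\ge M(A_1)>-t$, and fewer than $M(A)+t$ blocks were restored.

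Now restore the loops, of which there are fewer than $t$, and drop them from $K$. Regard each node of $K$ as a set of vertices of $G$, namely its primary vertices together with the undeleted blocks attached to them. By Lemma 1(a), the nodes and edges of $K$ partition the vertices of $G$ into connected sets, which we call *parts*.

*Step 2: windows.* If $K$ has no edges, the count in Step 5 already applies. Otherwise every node has degree at least two, by Lemma 1(b). Call a node a *hub* if its degree is at least three. If there is no such node, declare one arbitrary node a hub. Since $\sum_X(\deg X-2)<2t$, at most $6t$ edges of $K$ touch a hub. Call the other edges *inner*.

Deleting the hubs from $K$ leaves disjoint paths. Color the edges along each path cyclically with three colors. For an inner edge $B$ with ends $X$ and $Y$, let $B^-$ and $B^+$ be the other edges at $X$ and $Y$. The *window* of $B$ consists of the five parts $B^-,X,B,Y,B^+$. Inner edges of the same color have disjoint windows.

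Call $B$ *clean* if all its neighbors in $G$ lie in its window.

*Step 3: clean blocks.* Let $S$ be the union of the clean blocks of one color. No two of these blocks are adjacent in $G$. Each is adjacent to at most two components of $G-S$, because $B^-\cup X$ and $Y\cup B^+$ are connected and avoid $S$. Every component of $G-S$ contains a primary vertex, by Lemma 1(a).

A subset of $S$ is therefore removable exactly when what remains of the blocks still joins all these components, and each block can join only one pair. View each block adjacent to two components as an edge between them. Its length is the least payoff of a path inside the block that joins them. Keeping only the paths of a minimum spanning tree gives a removable subset of $S$ of maximum payoff.

This payoff is less than $Z$. Since $R\cap S$ is removable, $p(R\cap S)<Z$.

*Step 4: unclean blocks.* Let $U$ be the set of unclean inner blocks of one color. For each $B\in U$, choose a part $Q(B)$ outside its window that is adjacent to $B$ in $G$. Draw an arc from $B$ to $D\in U$ if $Q(B)\in\{D^-,D^+\}$. There are no loops and every out-degree is at most one, so this graph is 3-colorable. Take an independent set $U'$ of size $s\ge|U|/3$.

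Contract every edge of $K$ except the $2s$ edges $B^-,B^+$ with $B\in U'$. The result is connected, so it has at most $2s+1$ nodes. For each $B\in U'$, the set $X\cup B\cup Y$ is one of these nodes. The part $Q(B)$ lies in a different node, since it is outside the window of $B$ and is not one of the $2s$ retained edges.

Merge each of these $s$ nodes with the node containing its $Q(B)$. The nodes remain connected sets in $G$, and their number drops by at least $s/2$. A spanning tree now omits at least $s/2$ of the retained blocks, and the omitted blocks form a removable set. Hence $s<2t$ and $|U|<6t$.

*Step 5: counting.* The number of blocks of $A$ that are not clean inner blocks is at most
$$(M(A)+t)+t+6t+18t=M(A)+26t.$$
Each has payoff less than $2\omega$. The clean blocks contribute at most $3Z=3t\omega$ to $p(R)$. Adding the two bounds proves the lemma. □

To cover the network we use a standard multiplicative weights argument (see Arora, Hazan & Kale, 2012).

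**Lemma 6.** *Suppose that subsets of an $m$-element set are selected in rounds. In each round, let $u$ be the probability vector with $u(x)$ proportional to $2^{-n_x}$, where $n_x$ counts the earlier selections that contain $x$. Let $f$ be the $u$-mass of the set selected in that round. Once the sum $\sigma$ of these masses is at least $4m$, every element lies in at least $\sigma/4$ of the selected sets.*

*Proof.* Each round multiplies $\sum_x2^{-n_x}$ by $1-f/2\le2^{-f/2}$. Thus $2^{-n_x}\le m2^{-\sigma/2}$, and $n_x\ge\sigma/2-\log_2m\ge\sigma/4$. □

**Theorem 4.** *There is a deterministic polynomial algorithm that, given any CG and imputation $p$, returns a coalition with excess $\Omega(e_{\max}(p)/\sqrt k)$.*

*Proof.* Veto agents belong to no removable set, so turn them into backbone vertices. If all remaining agents can be removed together, this is optimal. Otherwise the new game has redundancy at least 2. Put it in normal form and compute its blocks.

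Let $w$ be the largest payoff of a block. We may assume $w>0$. Let $R$ be an optimal removable set. We give a procedure that, for $Z\ge2w$, either finds a removable set of payoff at least $Z$ or establishes that $p(R)=O(\sqrt k\,Z)$.

This suffices. A single block gives payoff $w$. Run the procedure with $Z=2w,4w,\dots$ until it first fails to find a set, which happens after $O(\log n)$ trials. At that point we hold a removable set of payoff at least $Z/2$.

Fix $Z$, and assume that the procedure finds no set of payoff at least $Z$. For each $j\ge1$ with $2^j\le k/2$, put $t=2^j$ and $\omega=Z/t$. Let $\mathcal B_j$ be the set of blocks with payoffs in $[\omega,2\omega)$.

A block in none of these classes has payoff less than $4Z/k$. Those inside a skeleton have total payoff less than $4Z$. Those outside it form a removable set, and so have total payoff less than $Z$. Together these blocks contribute at most $5Z$ to $p(R)$.

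For each non-empty class $\mathcal B_j$, run the rounds of Lemma 6 on $\mathcal B_j$. Put
$$q=\sqrt{2t/k}\le1,\qquad\lambda=2kq=\sqrt{8kt}.$$
In each round, apply Lemma 3 with $\kappa=2$, $M_0=k$ and the current vector $u$. Select a member $A$ of the chain whose mass $f=u(A)$ satisfies
$$\lambda f-M(A)\ge\lambda q-kq^2=2t.$$
Then apply Lemma 5 to $A$. It gives $M(A)>-t$, so
$$\lambda f\ge2t+M(A)>t.$$
In particular $f>t/\lambda\ge1/(2\sqrt k)$, so polynomially many rounds suffice. Lemma 5 also gives
$$p\Big(R\cap\bigcup A\Big)\le\omega\big(51t+2(2t+M(A))\big)\le53\,\omega\lambda f.$$

Sum this inequality over the rounds. The right-hand sides sum to $53\,\omega\lambda\sigma$, and by Lemma 6 each block of $\mathcal B_j$ is counted at least $\sigma/4$ times on the left. Hence
$$p\Big(R\cap\bigcup\mathcal B_j\Big)\le212\,\omega\lambda=212\sqrt{8k}\;2^{-j/2}Z.$$
Summing over $j$ gives $p(R)=O(\sqrt k\,Z)$. □

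**Corollary 1.** *In any CG, we can in deterministic polynomial time approximate $\epsilon_{\min}$ within $O(\sqrt k)$ and find an imputation $p$ with $e_{\max}(p)=O(\sqrt k)\,\epsilon_{\min}$.*

*Proof.* If there is a veto agent, paying it everything gives maximal excess zero. Otherwise run Lemma 6 on the agents. In each round treat $u$ as an imputation, and select the removable set given by Theorem 4, or the best-paid single agent if that is better. Then $f\ge1/n$, so $O(n^2)$ rounds suffice.

Let $f_0$ be the smallest mass selected, and let $p$ be the imputation of that round. Every agent lies in at least $\sigma/4$ of the selected sets. So under any imputation, the average payoff of these sets is at least $f_0/4$. Therefore
$$f_0/4\le\epsilon_{\min}\le e_{\max}(p)=O(\sqrt k)\,f_0.\qquad\square$$

### 3.4 When Primary Vertices Do Not Relay

BPR mention a variant in which information cannot pass through primary vertices, and note that most of their results carry over to it. In this variant a coalition wins if every two primary vertices are joined by a path whose interior consists of coalition members and backbone vertices. Theorems 3 and 4 do not carry over.

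**Theorem 5.** *In the variant without relaying:*

*(a) for each fixed $\kappa\ge3$ and infinitely many $k$, some network has redundancy $\kappa$ and $\epsilon_{\min}=O(k^{-2/\kappa})$;*

*(b) for each $0<\delta<1$, approximating the maximal excess within $k^{1-\delta}$ is NP-hard.*

*Proof.* Let $\kappa\ge2$, let $\ell\ge\kappa$ be prime, and take the points of $\mathbb F_\ell^2$ as agents. For each polynomial $\varphi$ that has degree less than $\kappa$ or is monic of degree $\kappa$, create two primary vertices. One is adjacent to the points of the curve $y=\varphi(x)$, and the other to the points of $x=\varphi(y)$. Thus $k=4\ell^\kappa$.

Call a set of $\kappa$ points *spread* if their first coordinates are distinct, or their second coordinates are distinct. Each spread set is exactly the intersection of two of the curves. Indeed, if the first coordinates $x_i$ are distinct, take the interpolating polynomial $\varphi$ of degree less than $\kappa$ and the polynomial $\varphi+\prod_i(x-x_i)$. The other case is symmetric.

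Given a family $\mathcal S$ of spread sets, fix such a pair of curves for each member. Join every other pair of primary vertices through a backbone vertex of its own. No two non-primary vertices are adjacent, so a set is removable exactly when it contains no member of $\mathcal S$.

For (a), let $\mathcal S$ contain all spread sets. A removable set meets fewer than $\kappa$ rows and fewer than $\kappa$ columns. The equal imputation therefore has maximal excess at most $(\kappa-1)^2/\ell^2$.

For (b), let $\kappa=2$, so that every pair of points is spread. Place the $n$ vertices of a graph $\Gamma$ on distinct points, with $\ell=O(\sqrt n)$, and discard the unused points. Let $\mathcal S$ be the edge set of $\Gamma$. Then $k=O(n)$, and the equal imputation has maximal excess $\alpha(\Gamma)/n$. Zuckerman's theorem completes the proof. □

## 4. Related Work

We first discuss earlier results on stability in network games, and then the sources of our techniques.

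### 4.1 Cooperative Games Over Networks

The closest work is that of BPR, who compute the core of any CG, prove that $\epsilon$-core membership is coNP-complete, and solve that problem on trees. Theorem 2 strengthens their hardness result, and Theorem 4 answers their question about approximation with the best possible exponent unless P = NP.

The least core is tractable when there are two terminals (Aziz & Sørensen, 2011), and when the agents are edges that must span a graph (Aziz, Lachish, Paterson & Savani, 2009).

Finding the least-paid winning coalition is the node-weighted Steiner tree problem, which has an $O(\log k)$ approximation (Klein & Ravi, 1995). Such a guarantee on $p(C)$ gives no multiplicative guarantee on the excess $1-p(C)$.

### 4.2 Packing Steiner Trees And Independent Sets

Cheriyan and Salavatipour (2007) used the Hind–Oellermann reduction to pack $\Omega(\kappa/\log k)$ element-disjoint Steiner trees. Călinescu, Chekuri and Vondrák (2009) extended the method to polymatroids. Lemma 1 follows this use of the reduction.

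A game with $j$ disjoint winning coalitions has $\epsilon_{\min}\ge1-1/j$. These packing theorems therefore bound the least core value once $\kappa$ is at least of order $\log k$. Theorem 3 also covers constant redundancy, where two disjoint winning coalitions need not exist.

For covering games, removable sets are the independent sets of a hypergraph, and a bound of order $k^{-1/\kappa}$ follows from the classical method of sampling and deleting (Spencer, 1972). Theorem 3 extends this bound to arbitrary networks when $\kappa\ge3$. The degree count in Lemma 2 is of the kind used to analyze random contraction (Karger & Stein, 1996). Reductions from graphs to uniform hypergraphs like the one in Theorem 2 are standard (see Krivelevich & Sudakov, 2003).

## 5. Conclusions

We have quantified the conflict between fault tolerance and stability in CGs. With $k$ primary vertices, the smallest possible least core value is exactly $1/k$ for redundancy 2, and $\Theta(k^{-1/\kappa})$ for redundancy $\kappa\ge3$. Unless P = NP, the optimal exponent of $k$ for approximating the maximal excess or the least core value is $1/2$ in general, and $1/\kappa$ for each fixed redundancy $\kappa\ge2$.

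Some questions remain open. We have not determined the best constant in Theorem 3 for $\kappa\ge3$, or the lower-order factors in the approximation ratio. For the variant without relaying we have only negative results, and it would be interesting to know whether the exponents in Theorem 5 are optimal.
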